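\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathbb D}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}

\title{Lie bracket systems of all orders can misjudge stability:\\ sharp thresholds for higher-order averaging of control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when higher-order Lie bracket systems (LBSs) certify the stability of a control-affine system whose periodic inputs have frequency $\omega$ and amplitudes $\omega^{p_i}$, $0<p_i<1$. Let $\sigma=\max\{1,\,p_i+p_j:i\ne j\}$. Suppose that a compact set is asymptotically stable, uniformly in $\omega$, for the LBSs of all orders $o(\omega^{2-\sigma})$. We prove that this implies practical stability for every smooth system if and only if $\sigma=1$, and for every analytic system if and only if $\sigma<3/2$. The obstruction is topological. We construct a smooth system with two sinusoidal inputs for which a compact set is exponentially stable under the drift plus \emph{any} linear combination of Lie brackets, with the same constants. For $p_1+p_2>1$, this system has exponentially growing solutions at every large frequency. For analytic systems, the decay rate that an optimally truncated LBS must have in order to guarantee stability of a compact set is, in the worst case, exactly of order $\omega^{2\sigma-3}$. In the classical extremum seeking scaling this is $1/\omega$, although the averaging remainder is exponentially small.
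\end{abstract}

\section{Introduction}

\subsection{Lie bracket systems of a control-affine system}

Oscillatory inputs are used in motion planning, vibrational stabilization and extremum seeking control (ESC). A model common to these areas is
\begin{equation}\label{eq:sys}
\dot x=\nu\, b_0(x)+\sum_{i=1}^m\omega^{p_i}u_i(\omega t)\,b_i(x),\qquad x\in\D\subset\R^n,
\end{equation}
where $p_i\in(0,1)$, the inputs $u_i$ are periodic with zero mean, and $\omega$ is large. The drift gain is $\nu=1$ unless we say otherwise. For $m=2$, $u_1=\cos$ and $u_2=\sin$, the slow motion is described to leading order by the Lie bracket system (LBS)
\[
\dot z=\nu b_0(z)+\tfrac12\,\omega^{p_1+p_2-1}[b_1,b_2](z),\qquad [b_1,b_2]=Db_2\,b_1-Db_1\,b_2 .
\]
Limits of this kind were studied in \cite{KJ,Liu}. For $p_i=1/2$, asymptotic stability of a compact set for the LBS implies its practical stability for \eqref{eq:sys} \cite{Durr,MA}. Second-order LBSs were treated in \cite{Labar}, assuming that every term with a positive power of $\omega$ vanishes. Recent work includes the transfer of global exponential stability \cite{Weber} and ESC designs that excite brackets of high order \cite{GE}.

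\subsection{Higher-order averaging and stability}

Chronological calculus \cite{AG} expands the logarithm of the period map in a series of Lie brackets. Its truncations were used to study stability in \cite{Sarychev,Vela}. Pokhrel and Eisa \cite{PE} identified these truncations with higher-order LBSs of \eqref{eq:sys}. They proposed to use them for all $p_i\in(0,1)$, without the vanishing assumption of \cite{Labar} and without passing to the limit $\omega\to\infty$ \cite[Corollaries 1, 2 and observation O4]{PE}. Following \cite{Sarychev}, they also caution that a stability conclusion drawn at one order must persist at all higher orders \cite[Remark 5]{PE}.

The series can diverge \cite{BLM}. For analytic systems, however, optimal truncation leaves an exponentially small remainder \cite{Neishtadt,GV}. This remainder is known to split separatrices \cite{HMS}, and the resulting chaos is so thin that it has been called invisible \cite{FS}.

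\subsection{Motivation and contribution}

The program of \cite{PE} raises a basic question: \emph{if the LBSs of all orders agree that the system is stable, is it stable?} We show that the answer depends on the regularity of the vector fields and on the number
\[
\sigma=\max\{1,\ p_i+p_j:\ i\ne j\}\in[1,2).
\]
For stability of compact sets, in the class of all systems with given exponents, the answer is as follows (Corollary \ref{cor:main}).

\begin{center}
\begin{tabular}{l|ccc}
 & $\sigma=1$ & $1<\sigma<3/2$ & $3/2\le\sigma<2$\\ \hline
smooth fields & yes & no & no\\
analytic fields & yes & yes, if the order grows with $\omega$ & no
\end{tabular}
\end{center}

The first column is essentially the classical theory. Section \ref{sec:pos} proves the positive entries. It also shows that, for $1<\sigma<3/2$, approximation of trajectories requires an order growing faster than $\omega^{\sigma-1}/\log\omega$. The method there adapts discrete averaging \cite{GV} and the life-span argument of backward error analysis \cite{HL}.

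The main contribution is Theorem \ref{thm:neg} in Section \ref{sec:neg}, which gives the negative entries. In our examples a point moves in a disc with two holes and carries a vector by parallel transport. Every combination of Lie brackets moves the point by an autonomous planar flow, so its closed orbits are simple curves. We choose the transport so that no simple closed curve amplifies the vector exponentially, whereas a figure eight does. The forced system has a figure-eight orbit. Its period is only the \emph{logarithm} of the reciprocal of the separatrix splitting, so an exponentially small remainder changes the growth rate by a power of $\omega$.

Several ingredients have precedents. Logarithmic passage times near perturbed heteroclinic cycles appear in \cite{SH}. The simplicity of autonomous planar orbits is exploited in \cite{GG}. Infinite representations that have finite order on all simple loops are the subject of \cite{KS}; we only need a classical hypergeometric one. To our knowledge, these ideas have not been applied to the stability question of averaging theory.

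\section{Preliminaries}

\textbf{Assumptions and scales.} The set $\D$ is open, and A2 below is always in force.
\begin{enumerate}[leftmargin=3em]
\item[A1.] The vector fields $b_0,\dots,b_m$ are $C^\infty$ on $\D$.
\item[A1$'$.] The vector fields $b_0,\dots,b_m$ are real analytic on $\D$.
\item[A2.] The inputs $u_1,\dots,u_m$ are bounded, measurable and $2\pi$-periodic, with zero mean.
\end{enumerate}
The rational frequency ratios allowed in \cite{PE} reduce to A2 after multiplying $\omega$ and the $b_i$ by constants. We put
\[
\lambda=\omega^{\sigma-1},\qquad \delta=\omega^{\sigma-2},\qquad \epsilon_0=\nu/\omega,\qquad \epsilon_i=\omega^{p_i-1},\qquad \epsilon=\max_{i\ge1}\epsilon_i .
\]
Here $\lambda$ bounds the order of the averaged speed, and $\delta$ that of the displacement in one period. When $\nu$ is allowed to vary, we require $0\le\nu\le\lambda$. Then $\epsilon_0\le\delta\le\epsilon$, and $\epsilon_i\epsilon_j\le\delta$ for $1\le i<j$. The letters $c,C$ denote positive constants independent of $\omega$, $\nu$ and the order $r$. They may change from line to line.

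\medskip
\textbf{LBSs of arbitrary order.} In the time $\tau=\omega t$, with $u_0=1$, system \eqref{eq:sys} reads $x'=\sum_{i=0}^m\epsilon_iu_i(\tau)b_i(x)$. Let $P$ be its map from $\tau=0$ to $\tau=2\pi$. As a power series in $e=(\epsilon_0,\dots,\epsilon_m)$, the map $P$ is the time-one map of a unique formal vector field $\sum_{k\ge1}\Lambda_k$. The term $\Lambda_k$ is homogeneous of degree $k$ in $e$ and is a linear combination of brackets of length $k$ \cite{AG}. In particular $\Lambda_1=2\pi\epsilon_0b_0$. Averaging of order $r\ge2$, called the LBS of order $r-1$ in \cite{PE}, is
\begin{equation}\label{eq:lbs}
\dot z=\frac{\omega}{2\pi}\Lambda^{(r)}(z),\qquad \Lambda^{(r)}=\Lambda_1+\dots+\Lambda_r .
\end{equation}
We retain the brackets containing $b_0$, which are omitted in \cite{PE}. They vanish in Theorem \ref{thm:neg}, so that theorem applies to both conventions.

\medskip
\textbf{Stability notions.} Let $\A\subset\D$ be compact, and let $|x|_\A$ be the distance from $x$ to $\A$.

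\begin{definition}
Let $r=r(\omega)$. The set $\A$ is \emph{uniformly asymptotically stable} for \eqref{eq:lbs} if there are $\rho>0$ and $\beta\in\mathcal{KL}$ such that, for all large $\omega$,
\[
|z(t)|_\A\le\beta(|z(0)|_\A,t)\qquad\text{whenever } |z(0)|_\A\le\rho,\ t\ge0 .
\]
It is \emph{practically stable} for \eqref{eq:sys} if there are $\rho>0$ and $\beta\in\mathcal{KL}$ such that, for every $\eta>0$ and all $\omega\ge\omega_0(\eta)$,
\[
|x(t)|_\A\le\beta(|x(t_0)|_\A,t-t_0)+\eta\qquad\text{whenever } |x(t_0)|_\A\le\rho,\ t\ge t_0 .
\]
\end{definition}

The optimal truncation order in Lemma \ref{lem:period} below is proportional to $1/\delta$. The following test asks all lower orders, fixed or growing, to agree.

\begin{definition}
System \eqref{eq:sys} with $\nu=1$ \emph{passes the Lie bracket test} at $\A$ if $\A$ is uniformly asymptotically stable for \eqref{eq:lbs} for every choice of integers $2\le r(\omega)=o(1/\delta)$.
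\end{definition}

\section{Higher-order averaging with a frequency-dependent order}\label{sec:pos}

We begin with the error made in one period. The time-one map of a field $Y$ is denoted by $\exp Y$.

\begin{lemma}\label{lem:period}
Let $\K\subset\D$ be compact and let $\omega$ be large.
\begin{enumerate}[label=(\alph*)]
\item Under A1, on $\K$ we have $\|P-\id\|_{C^1}\le C\delta$ and, for each fixed $r\ge2$, $|P-\exp\Lambda^{(r)}|\le C_r\,\delta\epsilon^{r-1}$.
\item Under A1$'$, there are $c_0,C_0>0$ such that, for $2\le r\le c_0/\delta$, the number $\gamma_r=C_0\max\{\epsilon,\sqrt{r\delta}\}$ is at most $1/2$, and on a fixed complex neighborhood of $\K$
\[
|\Lambda_r|\le C\delta\gamma_r^{\,r-2},\qquad |P-\exp\Lambda^{(r)}|\le C\delta\gamma_r^{\,r-1}.
\]
Moreover, $|\Lambda^{(r)}-\Lambda^{(2)}|=o(\delta)$ there, uniformly in this range of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
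Suppose that only one coordinate $\epsilon_i$ of $e$ is nonzero, with $i\ge1$. The state then follows one vector field with a speed of zero mean. Hence $P=\id$ and all $\Lambda_k$ vanish. Any smooth function $g(e)$ that vanishes on these $m$ axes satisfies
\begin{equation}\label{eq:axes}
|g(e)|\le|\epsilon_0|\sup|\partial_0g|+\sum_{1\le i<j}|\epsilon_i\epsilon_j|\sup|\partial_i\partial_jg|,
\end{equation}
where the suprema are over points whose coordinates are dominated in modulus by those of $e$. To see this, switch on $\epsilon_1,\dots,\epsilon_m,\epsilon_0$ one at a time, and use that $\partial_jg$ vanishes on the $j$th axis. Part (a) follows by applying \eqref{eq:axes} to $P-\id$, to its $x$-derivative, and to $P-\exp\Lambda^{(r)}$, which vanishes to order $r+1$ at $e=0$.

For (b) we follow \cite{GV}. Let $\K_s$ be the complex $s$-neighborhood of $\K$, and let $P_\zeta$ be the period map with parameter $\zeta e$. For some $h>0$, the period map is holomorphic and bounded for $x\in\K_{4h}$ and parameters in a fixed polydisc. Take $C_0$ large and $0<c_0\le1/(4C_0^2)$. By \eqref{eq:axes}, for $|\zeta|\le1/\gamma_r$,
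\[
|P_\zeta-\id|\le a:=C\delta\gamma_r^{-2}\le \frac{h}{8r}\qquad\text{on }\K_{4h}.
\]
Put $\Delta f=f\circ P_\zeta-f$. By Cauchy's estimate, $\sup_{\K_{s-h/r}}|\Delta f|\le\frac17\sup_{\K_s}|f|$ for $3h\le s\le4h$. Therefore the field
\begin{equation}\label{eq:newton}
Y_\zeta=\sum_{k=1}^r\frac{(-1)^{k-1}}{k}\,\Delta^k\id
\end{equation}
is bounded by $2a$ on $\K_{3h}$, and $\exp Y_\zeta-P_\zeta$ is bounded by $3a$ on $\K_{2h}$.

As formal operators, $\log(1+\Delta)=\sum_k\zeta^k\Lambda_k$ and $\Delta=O(\zeta)$. Hence $Y_\zeta-\sum_{k\le r}\zeta^k\Lambda_k$ and $\exp Y_\zeta-P_\zeta$ are both $O(\zeta^{r+1})$. Cauchy's estimate and the Schwarz lemma in $\zeta$ give
\[
|\Lambda_r|\le2a\gamma_r^{\,r},\qquad |Y_1-\Lambda^{(r)}|\le4a\gamma_r^{\,r+1},\qquad|\exp Y_1-P|\le3a\gamma_r^{\,r+1}.
\]
The derivative of $Y_1$ is bounded by $1$ on $\K_{2h}$, so Gronwall's inequality gives the stated bound on $\K_h$. Finally, $\sum_{3\le k\le c_0/\delta}\gamma_k^{\,k-2}\to0$ by dominated convergence.
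\end{proof}

\begin{theorem}\label{thm:pos}
Assume A1$'$ and let $\omega$ be large.
\begin{enumerate}[label=(\alph*)]
\item Let $\K\subset\D$ be compact, take $c_0,\gamma_r$ from Lemma \ref{lem:period} for a compact neighborhood of $\K$, and let $2\le r\le c_0/\delta$. If $x(0)=z(0)$, $z([0,t])\subset\K$ and $\gamma_r^{\,r-1}e^{C\lambda t}\le c$, then
\begin{equation}\label{eq:traj}
|x(t)-z(t)|\le C\epsilon+C\gamma_r^{\,r-1}e^{C\lambda t}.
\end{equation}
\item Let $\sigma<3/2$, $2\le r(\omega)=o(1/\delta)$ and
\begin{equation}\label{eq:order}
\frac{r(\omega)\log\omega}{\lambda}\to\infty .
\end{equation}
Then the error \eqref{eq:traj} tends to zero on every bounded time interval, and uniform asymptotic stability of $\A$ for \eqref{eq:lbs} implies practical stability for \eqref{eq:sys}. If $\sigma=1$ and $r=2$, these conclusions hold under A1.
\item Let $\sigma$ be arbitrary. Fix $K\ge1$ and $\rho>0$ with $\K=\{|x|_\A\le K\rho\}\subset\D$, and let $r=\lfloor c_0/\delta\rfloor$. There is $C_*$ with the following property. If $|z(t)|_\A\le Ke^{-\kappa t}|z(0)|_\A$ for $|z(0)|_\A\le\rho$, and
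\[
\kappa\ge C_*\,\omega^{2\sigma-3},
\]
then $|x(t)|_\A\le Ke^{-\kappa t/2}|x(0)|_\A+C\epsilon$ for $|x(0)|_\A\le\rho$ and all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:period}, the error $E_k$ after $k$ periods satisfies $E_{k+1}\le(1+C\delta)E_k+C\delta\gamma_r^{\,r-1}$ as long as it is small. Thus $E_k\le C\gamma_r^{\,r-1}e^{Ck\delta}$, and $k\delta\le\lambda t$. Within one period both solutions move by $O(\epsilon)$.

(b) Write $\lambda\delta=\omega^{-2a}$ with $a>0$. If $r\le\lambda\omega^a$, then $\gamma_r\le\omega^{-c}$, and \eqref{eq:order} makes \eqref{eq:traj} tend to zero. If $r>\lambda\omega^a$, it is enough that $\gamma_r\le1/2$. In the smooth case with $\lambda=1$, use Lemma \ref{lem:period}(a) in the recursion above.

The stability argument is that of \cite{MA}. Decrease $\rho$ so that $\{|x|_\A\le\beta(\rho,0)\}\subset\D$. Given $\eta$, choose $\eta'\le\min\{\rho,\eta\}$ with $\beta(\eta',0)\le\eta/2$, and $T>0$ with $\beta(\rho,T)\le\eta'/2$. For large $\omega$, the error on $[0,T+1]$ is at most $\eta'/2$, and some multiple $T'$ of the period lies in $[T,T+1]$. The required bound holds on $[0,T']$. By induction $|x(jT')|_\A\le\eta'$ for $j\ge1$, so $|x(t)|_\A\le\eta$ for $t\ge T'$. For a general $t_0$, halve $\rho$ and wait until the next multiple of the period. This changes the state by $O(\epsilon)$ and the time by $O(1/\omega)$, which is absorbed by the continuity of $\beta$.

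(c) Choose a multiple $t_*$ of the period between $c_1/(\lambda\delta)$ and $2c_1/(\lambda\delta)$. If $c_1$ is small, the last term of \eqref{eq:traj} is $O(e^{-c/\delta})$ on $[0,t_*]$. Since $\lambda\delta=\omega^{2\sigma-3}$, a large $C_*$ gives $Ke^{-\kappa t_*/2}\le1/2$. The numbers $d_j=|x(jt_*)|_\A$ then satisfy $d_{j+1}\le\frac12e^{-\kappa t_*/2}d_j+C\epsilon$ and remain at most $\rho$. Hence $d_j\le e^{-\kappa jt_*/2}d_0+2C\epsilon$. One more use of \eqref{eq:traj} covers the intermediate times.
\end{proof}

Condition \eqref{eq:order} cannot be weakened. In particular, the approximation at fixed order stated in \cite[Corollary 1]{PE} needs a further hypothesis when $\sigma>1$.

\begin{proposition}\label{prop:order}
Let $p_1+p_2>1$, $u_1=\cos$, $u_2=\sin$, and on $\R^2$ let $b_0=0$, $b_1=\partial_s+\partial_y$, $b_2=sy\,\partial_y$. If \eqref{eq:order} fails, there are $T>0$, frequencies $\omega\to\infty$, and equilibria of \eqref{eq:lbs} tending to $0$, such that the solutions of \eqref{eq:sys} starting from them satisfy $\sup_{[0,T]}|x|\to\infty$.
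\end{proposition}

\begin{proof}
Let $s(0)=0$, $\vartheta=\delta/2$ and $\theta=\vartheta(\tau-\frac12\sin2\tau)$. Then $s=\epsilon_1Z_0(\theta/\vartheta)$, where $Z_0$ is the odd $2\pi$-periodic function defined by
\begin{equation}\label{eq:Z0}
Z_0(\tau-\tfrac12\sin2\tau)=\sin\tau .
\end{equation}
It is positive on $(0,\pi)$. Its sine coefficients therefore satisfy $a_1>0$, $|a_k|\le ka_1$ and $\sum a_k/k=\frac1\pi\int_0^\pi(\pi-\xi)Z_0(\xi)\,d\xi>0$. We have $d(y-s)/d\theta=(y-s)+s$. On the line $s=0$, the logarithm of $P$ is thus $\pi\delta(y-y_*)\partial_y$, where
\[
y_*=-\int_0^\infty e^{-\theta}s\,d\theta=-\epsilon_1\sum_{k\ge1}a_k\frac{k\vartheta}{k^2+\vartheta^2}.
\]
On this line, \eqref{eq:lbs} is $\dot y=\frac\lambda2(y-y_r)$, where $y_r$ keeps the first $J\le r/4$ odd powers of $\vartheta$ in $y_*$. The properties of the $a_k$ give
\[
|y_*-y_r|=\epsilon_1\vartheta^{2J+1}\Big|\sum_k\frac{a_kk^{1-2J}}{k^2+\vartheta^2}\Big|\ge c\,\epsilon_1\vartheta^{2J+1}\ge\omega^{-Cr}.
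\]
Here we used $\sum a_k/k>0$ for $J=0$, and $\sum_{k\ge2}k^{-2}<1$ for $J\ge1$. At multiples of the period, the true solution from $(0,y_r)$ has $|y-y_*|\ge\omega^{-Cr}e^{\lambda t/2}$. Take a sequence along which $r\log\omega=O(\lambda)$, and take $T$ large.
\end{proof}

\section{Instability missed by Lie bracket systems of every order}\label{sec:neg}

For a system with two inputs, let $\mathfrak h$ be the real span of the brackets of $b_1,b_2$ of length at least two. If $b_0$ commutes with $b_1$ and $b_2$, then every LBS has the form
\begin{equation}\label{eq:any}
\dot z=\nu b_0(z)+Y(z),\qquad Y\in\mathfrak h,
\end{equation}
whatever its order, its frequency, or the rule used to compute its coefficients.

\begin{theorem}\label{thm:neg}
There are an open set $\D\subset\R^{11}$, a compact set $\A\subset\D$, a constant $K_0$, and two triples of vector fields $b_0,b_1,b_2$, one smooth and one analytic, with $[b_0,b_1]=[b_0,b_2]=0$ and the following properties. Let $u_1=\cos$, $u_2=\sin$, $p_1+p_2\ge1$ and $\nu>0$.
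\begin{enumerate}[label=(\alph*)]
\item For the smooth triple, every solution of every system \eqref{eq:any} satisfies
\begin{equation}\label{eq:uges}
|z(t)|_\A\le K_0\,e^{-\nu t}\,|z(0)|_\A,\qquad t\ge0 .
\end{equation}
\item For the analytic triple, $\A$ is exponentially stable on $\D$ for every system \eqref{eq:any}, at every rate less than $\nu$, with an overshoot depending on $Y$ and on the gap between that rate and $\nu$. For large $\omega$, the uniform bound \eqref{eq:uges} holds for all LBSs \eqref{eq:lbs} with $2\le r\le c_0/\delta$.
\item Put $\ell=(\log\omega)^2$ for the smooth triple and $\ell=1/\delta$ for the analytic triple. For every large $\omega$, system \eqref{eq:sys} has solutions with $|x(0)|_\A>0$ arbitrarily small and
\begin{equation}\label{eq:growth}
|x(t)|_\A\ge c\,e^{(c\lambda/\ell-\nu)t}\,|x(0)|_\A,\qquad t\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:construct} and the Appendix. We first draw the consequences.

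\begin{corollary}\label{cor:main}
Fix $p_1,\dots,p_m\in(0,1)$. Passing the Lie bracket test implies practical stability
\begin{enumerate}[label=(\roman*)]
\item for all smooth systems and compact sets if and only if $p_i+p_j\le1$ for all $i\ne j$;
\item for all analytic systems and compact sets if and only if $p_i+p_j<3/2$ for all $i\ne j$.
\end{enumerate}
Moreover, for each $\sigma\in[1,2)$, the rate $\omega^{2\sigma-3}$ in Theorem \ref{thm:pos}(c) is optimal up to a constant factor when $\nu$ may depend on $\omega$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:pos}(b), with $r=2$ in (i) and $r=\lceil\lambda\rceil+1$ in (ii). For necessity, use Theorem \ref{thm:neg} on two inputs with $p_i+p_j=\sigma$, and set the other control fields to zero. In the smooth case, $\lambda/\ell\to\infty$ when $\sigma>1$. In the analytic case, $\lambda/\ell=\omega^{2\sigma-3}\ge1$ when $\sigma\ge3/2$; take $\nu=c/2$ and absorb this constant in $b_0$. For the last claim, take $\nu=\frac c2\omega^{2\sigma-3}$.
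\end{proof}

\subsection{Construction and proof of Theorem \ref{thm:neg}}\label{sec:construct}

\textbf{The planar fields.} For $w=w_1+iw_2\in\C=\R^2$, let
\[
B=1-|w|^2,\qquad H=w_2B,\qquad F=(\partial_2H,-\partial_1H)=(1-w_1^2-3w_2^2,\ 2w_1w_2).
\]
Then $FH=0$ and $FB=-2w_1B$. The field $F$ has saddles at $\pm1$, joined by the horizontal diameter and by the two halves of the unit circle. Put
\[
Q=\{B\ge0,\ |H|\le1/5\},\qquad q=B\,(1-25H^2).
\]
Since $\log|H|$ is strictly concave on each open half-disc, $Q$ is the closed unit disc with two convex holes. The holes contain the points $\pm i/2$ and $(1\pm i)/2$. The function $q$ is positive in the interior of $Q$ and vanishes on $\partial Q$ with nonzero gradient.

Let $\Phi=\varphi(w)\partial_{w_2}$. In the analytic case take $\varphi=q$. In the smooth case take
\[
\varphi(w)=\frac{g(\operatorname{artanh}w_1)\,\chi(w_2)}{1-w_1^2},
\]
where $g$ is the even bump function specified in the Appendix and $\chi$ is an even cutoff with $\chi(0)=1$. Their supports are so small that $\varphi$ is supported in $\{|w|<1/5\}$. In both cases $\varphi$ is even in each variable, vanishes on $\partial Q$, and satisfies $|\varphi|\le CB$ on $Q$.

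\medskip
\textbf{The transport.} Along a path in $Q$ we transport $v\in\C^2$ by $dv=\Omega v$, where
\[
\Omega=\Big(\frac{R_+}{w-i/2}+\frac{R_-}{w+i/2}\Big)dw,\qquad
R_+=\begin{pmatrix}1/8&1\\0&-1/8\end{pmatrix},\quad
R_-=\begin{pmatrix}-1/8&0\\1/9&1/8\end{pmatrix}.
\]
The resulting matrix, the \emph{holonomy} of the path, lies in $SL_2(\C)$ and depends only on the homotopy class with fixed endpoints. It is therefore bounded over all paths in a given closed topological disc in $Q$.

Let $M_+$ and $M_-$ be the holonomies of the counterclockwise boundaries of the upper and lower half-discs, based at $0$. The eigenvalues of $R_\pm$ are $\pm1/8$, and those of $R_++R_-$ are $\pm1/3$. At a simple pole whose residue $R$ has no two eigenvalues differing by a nonzero integer, the monodromy is conjugate to $e^{2\pi iR}$ \cite[Ch.~4]{CL}. We apply this at $\pm i/2$ and at infinity. The matrices $M_+$, $M_-$ and $M_+M_-$ then have finite orders $8,8,3$ and traces $\sqrt2,\sqrt2,-1$. In contrast,
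\begin{equation}\label{eq:trace}
\tr(M_-^{-1}M_+)=\tr M_-\,\tr M_+-\tr(M_-M_+)=3,
\end{equation}
so the figure-eight holonomy $M_-^{-1}M_+$ has an eigenvalue greater than $2$.

For a planar field $X$, let $\widetilde X(w,v)=(X(w),\Omega(X)v)$. In a local frame of solutions of $dv=\Omega v$, this lift is $(X,0)$. Lifting therefore preserves Lie brackets.

\medskip
\textbf{The system.} Add two angles $(s,\alpha)\in\mathbb T^2$, and put $\mu=\mu_0\sin\alpha$, where $\mu_0>0$ is a small constant fixed below. Define
\begin{equation}\label{eq:example}
b_0=-v\cdot\partial_v,\qquad b_1=\partial_s+\mu\cos s\;\widetilde\Phi,\qquad b_2=\sin s\;\widetilde F .
\end{equation}

To place \eqref{eq:example} in Euclidean space, replace $Q$ by the closed analytic surface $\Sigma=\{(w,w_3):w\in Q,\ w_3^2=q(w)\}\subset\R^3$. Each of the fields $X=F,\Phi$ lifts to $\Sigma$ by $\dot w_3=w_3\,Xq/(2q)$, and the quotient $Xq/q$ is as regular as $X$. The manifold $\mathbb M=\mathbb T^2\times\Sigma\subset\R^7$ has an analytic orthonormal normal frame. A tubular neighborhood is thus $\mathbb M$ times a ball, with normal coordinate $y\in\R^3$. Extend the fields independently of $y$, and add $-y\cdot\partial_y$ to $b_0$. Let $\D$ be this neighborhood times $\C^2$, and let $\A=\mathbb M\times\{0\}$.

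Then $|x|_\A^2=|y|^2+|v|^2$, and $b_0$ commutes with $b_1$ and $b_2$. Every $Y\in\mathfrak h$ preserves $s$, $\alpha$ and $y$. For fixed $(s,\alpha)$, it is the lift of an autonomous planar field
\begin{equation}\label{eq:planar}
X=aF+W,
\end{equation}
where $a\in\R$ and $W$ is a linear combination of brackets of $F,\Phi$ in which $\Phi$ occurs. Along solutions of both \eqref{eq:sys} and \eqref{eq:any},
\begin{equation}\label{eq:hol}
y(t)=e^{-\nu t}y(0),\qquad v(t)=e^{-\nu t}\,\mathrm{Hol}\big(w|_{[0,t]}\big)\,v(0).
\end{equation}
It remains to compare the holonomies of autonomous and forced orbits.

\medskip
\textbf{Autonomous and forced orbits.} The set $I=Q\cap\{w_1=1/2\}$ consists of a lower, a middle and an upper segment, denoted by $I_-,I_0,I_+$. The first component $F_1$ is positive on $I_0$ and negative on $I_\pm$.

\begin{lemma}\label{lem:auto}
There is $K_0\ge1$ with the following property. Let $X$ be a smooth field on $Q$, tangent to $\partial Q$. Suppose that on $I$ the ratio $X_1/F_1$ is everywhere positive, everywhere negative, or identically zero. Then the holonomy of every orbit segment of $X$ has norm at most $K_0$.
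\end{lemma}

\begin{proof}
The set $I$ cuts $Q$ into two closed topological discs, on each of which holonomy is bounded. If $X_1=0$ on $I$, no orbit crosses $I$ and we are done. A matrix in $SL_2(\C)$ has the same norm as its inverse, so time reversal reduces the negative case to the positive one.

In the positive case, an orbit enters the right disc only through $I_0$ and leaves it only through $I_+$ or $I_-$. Consider the arc between two consecutive visits to $I_0$, and close it along $I_0$ to a loop based at $1/2$. Its homotopy class depends only on the exit segment. Its holonomy is therefore one of two fixed matrices $U_+,U_-$, conjugate to $M_+$ and $M_-^{-1}$.

Successive intersections of a planar orbit with a transversal segment are monotone along the segment \cite[Ch.~16]{CL}. Also, if the orbit from a point of $I_0$ exits through $I_+$, the orbit from a higher point cannot exit through $I_-$. Indeed, the endpoints of these two arcs would interlace on the boundary of the right disc, and the arcs would meet. Hence the exit segment changes at most once along an orbit.

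Up to bounded factors from its initial and final pieces, an orbit segment thus has holonomy $U_+^jU_-^k$ or $U_-^jU_+^k$. There are finitely many such matrices.
\end{proof}

The forced system is not subject to this monotonicity.

\begin{lemma}\label{lem:eight}
For every large $\omega$ there is $\mu\in(0,\mu_0]$ such that the solution of \eqref{eq:sys}, \eqref{eq:example} with $s(0)=0$ and $w(0)=0$ has $w(t)$ periodic, with a period at most $C\ell/\lambda$. The holonomy over this period is $M_-^{-1}M_+$. The closed path consists of four arcs, each lying in one of the sets $Q\cap\{\pm w_1\ge0\}$.
\end{lemma}

\emph{The proof of Lemma \ref{lem:eight} is in the Appendix.}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
(a) The field $W$ in \eqref{eq:planar} is supported in $\{|w|<1/5\}$. Hence $X_1/F_1=a$ on $I$, and \eqref{eq:uges} follows from Lemma \ref{lem:auto} and \eqref{eq:hol}.

(b) Fix $Y\in\mathfrak h$. The logarithm of the norm of the holonomy is a continuous subadditive cocycle over the flow of $Y$ on the compact space $\mathbb T^2\times Q$. The uniform growth rate of such a cocycle equals the supremum of its growth rates over ergodic measures \cite{Schreiber}. An ergodic measure has fixed $(s,\alpha)$. By Poincar\'e recurrence and the Poincar\'e--Bendixson theorem, it is carried by an equilibrium or a periodic orbit.

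A periodic orbit is a Jordan curve, so one of its two sides on the Riemann sphere contains at most one of the points $\pm i/2,\infty$. Its holonomy is therefore conjugate to the identity, to $M_+^{\pm1}$, to $M_-^{\pm1}$, or to $(M_+M_-)^{\pm1}$. All of these have finite order. The uniform growth rate is zero, and \eqref{eq:hol} gives the first claim.

For the second claim, set $\epsilon_0=0$, which does not affect $\Lambda_k$ for $k\ge2$. If $s(0)=\pm\pi/2$, then $s=\pm\pi/2+\epsilon_1\sin\tau$, and the equation
\[
(w,v)'=\epsilon_2\sin s\,\sin\tau\;\widetilde F+\epsilon_1\mu\cos s\,\cos\tau\;\widetilde\Phi
\]
has coefficients that are odd about $\tau=\pi$. Its solutions retrace their paths, so $P$ fixes these initial points for all $\epsilon_1,\epsilon_2$. By \eqref{eq:newton}, every $\Lambda_k$ with $k\ge2$ vanishes where $\cos s=0$.

Next, $\Lambda_2=\pi\delta[b_1,b_2]$. By Lemma \ref{lem:period}(b) and Cauchy's estimate, the $s$-derivative of the planar part of $\Lambda^{(r)}-\Lambda^{(2)}$ is $o(\delta)$. The planar part of $\Lambda^{(r)}$ is consequently
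\[
\pi\delta\cos s\,\big(F+\mu\sin s\,[\Phi,F]+o(1)\big),
\]
uniformly in $(s,\alpha,w)$ and in $2\le r\le c_0/\delta$. Fix $\mu_0$ so that $\mu_0|[\Phi,F]|\le|F_1|/2$ on $I$. Lemma \ref{lem:auto} then applies for large $\omega$.

(c) Take the solution of Lemma \ref{lem:eight} with $y(0)=0$, and let $v(0)$ be an expanding eigenvector of $M_-^{-1}M_+$ of any length. By \eqref{eq:trace}, the holonomy more than doubles this vector in each period. The sets $Q\cap\{\pm w_1\ge0\}$ are closed topological discs. Hence the holonomy over part of a period, and its inverse, are bounded independently of $\omega$. Now \eqref{eq:growth} follows from \eqref{eq:hol}.
\end{proof}

\subsection{A smooth example with a single equilibrium}

The set $\A$ above carries neutral dynamics. In the smooth class, the semiglobal transfer of stability fails even when the target is a point.

\begin{theorem}\label{thm:point}
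Let $p_1+p_2>1$, $\nu=1$, $u_1=\cos$ and $u_2=\sin$. There are smooth fields $b_0,b_1,b_2$ on $\R^{13}$, a function $\beta\in\mathcal{KL}$ and a number $R$ such that:
\begin{enumerate}[label=(\alph*)]
\item for each $r\ge2$ and all $\omega\ge\omega_r$, every solution of \eqref{eq:lbs} satisfies $|z(t)|\le\beta(|z(0)|,t)$;
\item for all large $\omega$, system \eqref{eq:sys} has a solution with $|x(0)|\le R$ and $|x(t)|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiply the smooth control fields of Theorem \ref{thm:neg} by a cutoff in $y$ equal to $1$ at $y=0$. Extend them by zero to fields $\hat b_1,\hat b_2$ in the variables $(\xi,v)\in\R^7\times\C^2$. The cutoff is constant along their orbits. So the flow of any combination of their brackets of length at least two still multiplies $|v|$ by at most $K_0$.

We add a timer $x_1$, which switches these fields off, and a variable $x_2$, which supplies fast damping during the switching. Choose smooth functions with values in $[0,1]$ such that
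\begin{itemize}
\item $\chi_0(x_1)=1$ on $[2,5]$, and $\chi_0=0$ outside $(1,6)$;
\item $\chi_1(x_1)=1$ on $[1,2]\cup[5,6]$, and $\chi_1=0$ on $[3,4]$ and outside $(\frac12,7)$;
\item $\chi_2(x_1)=1$ on $[\frac12,7]$, and $\chi_2=0$ outside $(\frac14,8)$;
\item $\chi_3(x_1,v)=1$ if $x_1=\frac72$ and $|v|\ge2$, and $\chi_3=0$ unless $3<x_1<4$ and $|v|>1$.
\end{itemize}
With a constant $M$ chosen below, define
\begin{gather*}
b_0=-(1-\chi_3)x_1\partial_{x_1}-x_2\partial_{x_2}-(1-\chi_0)\,\xi\cdot\partial_\xi-v\cdot\partial_v,\\
b_1=\chi_0\hat b_1+\chi_2\,\partial_{x_2},\qquad b_2=\chi_0\hat b_2-M\chi_1x_2\;v\cdot\partial_v .
\end{gather*}

(a) Fix $r$. In \eqref{eq:lbs}, brackets of length at least two that contain $b_0$ have coefficients $O(\epsilon)$. The other nonzero brackets of length at least three have coefficients $O(\lambda\epsilon)$.

We have $\dot x_1=-x_1$ unless $3<x_1<4$ and $|v|>1$. So $x_1$ visits $[2,5]$ during at most one time interval, and it spends a bounded time in $[\frac14,8]\setminus(3,4)$. Also $\dot x_2=-x_2+O(\epsilon)$, and $|\xi|$ does not increase outside a fixed ball. The equation for $v$ is
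\[
\dot v=\big(-1-\tfrac12M\lambda\chi_1+f\big)v+Gv .
\]
Here $G$ is the matrix obtained for $M=0$. The scalar $f$ vanishes outside the support of $\chi_1$, and $|f|\le C_r\epsilon(1+|x_2|)$.

The matrix $G$ is zero for $x_1\notin[1,6]$. While $x_1\in[2,5]$, its propagator has norm at most $K_0$. On $[1,2]\cup[5,6]$ we have $\|G\|\le C_1\lambda$ for $\omega\ge\omega_r$, with $C_1$ independent of $r$ and $M$. Take $M=2C_1$ and increase $\omega_r$ if necessary. Then
\[
|x_2(t)|\le|x_2(0)|+1,\qquad |v(t)|\le Ce^{C|x_2(0)|}e^{-t}|v(0)| .
\]
After a time bounded in terms of $|z(0)|$, we therefore have $x_1<1/4$, and from then on $\dot z=-z$. If $|z(0)|<1/4$, this holds from the start. These bounds do not depend on $r$ or $\omega$, and they yield $\beta$.

(b) Start with $x_1=7/2$, $x_2=0$, and with $(\xi,v)$ as in Theorem \ref{thm:neg}(c), taking $|v(0)|=2/c$. For large $\omega$, \eqref{eq:growth} keeps $|v|\ge2$. The timer never moves, and $|v|\to\infty$.
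\end{proof}

\subsection{Consequences for the classical scaling and extremum seeking}

The examples above are not ESC loops. They delimit what an LBS analysis can establish without using further structure.

\begin{enumerate}[label=$O$\arabic*.]
\item \emph{Convergence rates.} Let $p_1=p_2=1/2$, as in \cite{Durr}. In the analytic example every LBS has decay exponent $\nu$, whereas the true worst-case decay exponent is at most $\nu-c/\omega$. The discrepancy is at least of the order of the third-order LBS term of \cite{PE}, and no further term reduces it. In the smooth example it is at least $c/(\log\omega)^2$, which eventually exceeds every negative power of $\omega$.

\item \emph{Weak damping.} A system with $p_i=1/2$ and drift gain $\omega^{-a}$ becomes, after a change of time, a system \eqref{eq:sys} with $\nu=1$ and $p_i=(a+\frac12)/(a+1)$. The regime $\sigma>1$ is thus met whenever a classical design relies on such weak damping. The threshold $\sigma=3/2$ corresponds to $a=1$.

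\item \emph{A test valid for all exponents.} Assume A1 and fix $r$. Suppose that, near $\A$, \eqref{eq:lbs} has a Lyapunov function $V_\omega$ with class-$\mathcal K$ bounds and an exponential decay rate $\kappa$ independent of $\omega$, and with Lipschitz constant $O(\omega^M)$. Lemma \ref{lem:period}(a) gives
\[
V_\omega\circ P\le e^{-2\pi\kappa/\omega}V_\omega+C_r\,\omega^M\delta\epsilon^{r-1}.
\]
Summing over periods yields practical stability whenever $\omega^M\lambda\epsilon^{r-1}\to0$. An ESC design with unbounded bracket coefficients can be certified in this way. By Theorem \ref{thm:neg}, the bound on the Lipschitz constant cannot be dropped.
\end{enumerate}

\section{Conclusion}

Agreement of the higher-order LBSs guarantees practical stability of compact sets exactly when $\sigma=1$ in the smooth class, and exactly when $\sigma<3/2$ in the analytic class. Beyond these thresholds there are unstable systems for which the drift plus any combination of brackets is exponentially stable. Changing the order or the coefficients of the LBS cannot reveal this instability. Two questions remain open. We do not know an analytic counterexample whose target is a single point. We have also not shown that the diverging solutions fill a set of positive measure.

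\appendix
\section{Appendix: Proof of Lemma \ref{lem:eight}}

We work in the time $\tau$ and recall that $\delta=\epsilon_1\epsilon_2$. With $s(0)=0$, put
\[
S(\tau)=\sin(\epsilon_1\sin\tau),\qquad \theta(\tau)=\epsilon_2\int_0^\tau S(\xi)\sin\xi\,d\xi .
\]
The planar equation is
\begin{equation}\label{eq:forced}
w'=\theta'F(w)+\mu S'\,\Phi(w),\qquad w(0)=0 .
\end{equation}
The function $\theta$ is odd and strictly increasing. It satisfies $\theta(\tau+\pi)=\theta(\tau)+\pi\vartheta$, where $\vartheta=\delta(\frac12+O(\epsilon_1^2))$. For $\mu=0$ the solution is $w^0=(\tanh\theta,0)$. Along it, $\Phi H=g(\theta)$, where $g=\operatorname{sech}^4$ in the analytic case.

\medskip
\textbf{Step 1: the function $g$.} Write $\hat g(\xi)=\int_\R g(\theta)e^{-i\xi\theta}d\theta$. In the analytic case,
\[
\hat g(\xi)=\frac{\pi\xi(\xi^2+4)}{6\sinh(\pi\xi/2)}.
\]
In the smooth case let $E(\xi)=\exp(-\log^2(e+|\xi|))$, and let $g_1$ be the smooth even function with $\hat g_1=E$. Let $g_2$ be the bump $\exp(-1/(1-\theta^2))$, rescaled to have small support. Its transform is real and $O(e^{-c\sqrt{|\xi|}})$. Set $g=g_1\cdot(g_2*g_2)$, so that $2\pi\hat g=E*\hat g_2^{\,2}$. The function $\log^2(e+t)$ is increasing and concave on $[0,\infty)$, which gives
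\[
E(\xi)E(\xi')\le E(\xi-\xi')\le E(\xi)/E(\xi').
\]
Hence $cE\le\hat g\le CE$. Also $E(k\xi)\le k^{-\log\xi}E(\xi)$ for $k\ge2$ and large $\xi$.

In both cases, $\hat g>0$ and
\begin{equation}\label{eq:ghat}
\sum_{k\ge2}k\,\hat g(k/\vartheta)=o\big(\hat g(1/\vartheta)\big),\qquad \hat g(1/\vartheta)\ge e^{-C\ell}.
\end{equation}

\textbf{Step 2: the Melnikov integral.} Let $\mathcal I=\int_0^\infty g(\theta(\tau))S'(\tau)\,d\tau$. Write $S=\epsilon_1Z(\theta/\vartheta)$. The function $Z$ is odd, continuous, $2\pi$-periodic and bounded by $1$. As $\omega\to\infty$, it converges uniformly to the function $Z_0$ of \eqref{eq:Z0}. Its sine coefficients thus satisfy $a_1\ge c$ and $|a_k|\le2$. Integration by parts and Parseval's identity give
\[
\mathcal I=-\epsilon_1\int_0^\infty g'(\theta)Z(\theta/\vartheta)\,d\theta=\frac{\epsilon_1}{2\vartheta}\sum_{k\ge1}k\,a_k\,\hat g(k/\vartheta).
\]
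By \eqref{eq:ghat}, $\mathcal I\ge e^{-C\ell}$ for all large $\omega$.

\medskip
\textbf{Step 3: along the diameter.} Let $L$ be a Lipschitz constant of $F$ on the unit disc. Fix $0<\eta\le1/8$ with $L\eta\le1/4$. We consider
\[
0<\mu\le\mu_*:=e^{-C_2\ell},\qquad N=\log(1/\mu),
\]
and only times with $0\le\theta\le5N$. These satisfy $\tau\le CN/\delta$. Since $1/\delta\le e^\ell$, we can choose $C_2$ so large that
\begin{equation}\label{eq:small}
\tau,\ \ 1/\delta,\ \ 1/\mathcal I\ \le\ \mu^{-\eta/4}.
\end{equation}
For large $\omega$, constants are absorbed by small powers of $\mu$, and $\mu_*\le\mu_0$.

Define $\tau_0$ by $\theta(\tau_0)=\eta N$. On $[0,\tau_0]$, Gronwall's inequality gives $|w-w^0|\le C\mu\tau e^{L\theta}\le\mu^{1/2}$. Since $\Phi$ is vertical,
\begin{equation}\label{eq:w1}
dw_1/d\theta=F_1(w).
\end{equation}
These two facts show that $w_1>0$ on $(0,\tau_0]$. We have $H'=\mu S'\,(\Phi H)(w)$, and the part of the integral $\mathcal I$ beyond $\tau_0$ is $O(\mu^{4\eta}/\delta)$. With \eqref{eq:small}, this yields
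\[
H(w(\tau_0))=\mu\big(\mathcal I+O(\mu^\eta)\big),\qquad B(w(\tau_0))\le4\mu^{2\eta}+C\mu^{1/2}\le\mu^\eta .
\]

\textbf{Step 4: along the upper arc.} Continue from $\tau_0$ as long as $w_1\ge0$ and $\theta\le5N$. Then
\[
B'=-2w_1B\theta'-2\mu S'w_2\varphi\le C\mu B,
\]
so $B\le2\mu^\eta$. Consequently $|H'|\le C\mu B\le C\mu^{1+\eta}$, and by \eqref{eq:small}
\[
H\ge\mu\mathcal I/2\ge\mu^{1+\eta/2}.
\]
In particular $w_2>0$. The polar angle $\psi\in(0,\pi/2]$ of $w$ satisfies $\psi\ge w_2=H/B\ge\mu^2$. Since $|w|$ is close to $1$,
\[
F\psi=\frac{3|w|^2-1}{|w|}\sin\psi\ge\frac2\pi\,\psi,\qquad
\frac{|\mu S'\,\Phi\psi|}{\psi}\le\frac{C\mu B^2}{H}\le\mu^\eta .
\]
Thus $(\log\psi)'\ge\frac2\pi\theta'-\mu^\eta$, while $\log\psi(\tau_0)\ge-2N$. It follows that $\psi$ reaches $\pi/2$ at a time $\tau_1=\tau_1(\mu)$ with
\[
\eta N\le\theta(\tau_1)\le(\eta+\pi)N+C<5N .
\]
This is the first return to the axis $w_1=0$, and it occurs near $w=i$. By \eqref{eq:w1}, $w_1$ is strictly decreasing there and strictly increasing near $w=0$. Hence $\tau_1$ is continuous on $(0,\mu_*]$. It tends to infinity as $\mu\to0$. By the intermediate value theorem, we can choose $\mu\in(0,\mu_*]$ with
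\[
\tau_1(\mu)\in\tfrac\pi2+\pi\mathbb Z,\qquad \tau_1(\mu)\le\tau_1(\mu_*)+\pi\le C\ell/\delta .
\]

\textbf{Step 5: closing the orbit.} About $\tau=0$, both $\theta'$ and $S'$ are even. About $\tau=\tau_1$, $\theta'$ is even and $S'$ is odd. The parities of $F$ and $\varphi$, together with uniqueness for \eqref{eq:forced}, give
\[
w(-\tau)=-w(\tau),\qquad w(2\tau_1-\tau)=-\overline{w(\tau)} .
\]
Thus $w(\pm2\tau_1)=0$. Since $4\tau_1\in2\pi\mathbb Z$, the solution is $4\tau_1$-periodic.

On $[0,\tau_1]$ the path runs in $Q\cap\{w_1\ge0\}$ from $0$ to a point of the axis above the upper hole. On $[\tau_1,2\tau_1]$ it returns along the mirror image. This loop has holonomy $M_+$. On $[-2\tau_1,0]$, and hence on $[2\tau_1,4\tau_1]$, the path is that loop rotated by $\pi$ and traversed backwards, with holonomy $M_-^{-1}$. The total holonomy is $M_-^{-1}M_+$. In the time $t$, the period is $4\tau_1/\omega\le C\ell/\lambda$. \qed

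\end{document}
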